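\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\TPTL}{\textsf{TPTL}}
\newcommand{\TPTLP}{\textsf{TPTL+P}}
\newcommand{\TPTLbP}{\textsf{TPTL}$_{\mathsf b}$\textsf{+P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\T}{\mathbin{\mathsf{T}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Past}{\mathcal{P}}
\newcommand{\Rule}[1]{\textnormal{\textsc{#1}}}

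\title{A Short Correctness Proof for Repaired\\
One-Pass Tableaux for TPTL and TPTL$_{\mathrm b}$+Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, Geatti, Gigante, Montanari, and Reynolds presented one-pass and
tree-shaped tableau systems for Timed Propositional Temporal Logic (\TPTL) and
for its bounded variant with past (\TPTLbP). We show that their completeness
theorem is false for the rules as printed there. We make four repairs, none of
which can be omitted, and prove termination, soundness, and completeness of the
repaired systems for both logics. The input conventions are the original ones:
negated normal form and no absolute timing constraints. Completeness follows by
choosing a finite lasso that minimises three integers. This replaces the
infinite greedy pre-models, the delay vectors, and the limit construction of
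the earlier argument. For \LTL\ formulae, the proof needs no change to the
rules.
\end{abstract}

\section{Introduction}

Reynolds' tableau for Linear Temporal Logic (\LTL)~\cite{Rey16} decides
satisfiability by exploring a tree, one branch at a time. Its \Rule{Loop} rule
accepts a branch that returns to a label after fulfilling all the eventualities
in it. Its \Rule{Prune} rule rejects a branch that meets a label for the third
time with nothing new fulfilled since the second. The delicate point is to show
that \Rule{Prune} always spares a successful branch. The method was extended to
past operators in~\cite{GMR17}. Geatti, Gigante, Montanari, and
Reynolds~\cite{GGMR18} then adapted it to the real-time logic
\TPTL~\cite{AH94} and to \TPTLbP~\cite{DGMSS17}, a bounded variant with past
operators. Their main result is that these two systems are sound and complete.

Two arguments have been used for \Rule{Prune} over infinite words. Reynolds
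follows a model down the tree, jumps back at each pruned leaf, and analyses the
jumps that recur infinitely often. The argument of~\cite{GGMR18}, taken up for
instance in~\cite{GGL23}, orders infinite pre-models by their sequences of
delay vectors and obtains a minimal, or \emph{greedy}, one as a limit. Over
finite words, a shortest pre-model suffices~\cite{GGGW23}. For infinite words,
Reynolds remarked that a shortest lasso model does not seem to give a simpler
proof~\cite[Section~6]{Rey16}.

We show that a minimal lasso does give one, if it is taken in a graph of
tableau labels and is minimal in the right sense. We minimise first the
position where the loop starts, then the first position in the loop where time
advances, and then the total length. Wherever \Rule{Prune} might apply,
deleting or appending a segment gives a smaller lasso. This is
Lemma~\ref{lem:minimal}, and it is the entire treatment of \Rule{Prune}.

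The completeness theorem of~\cite{GGMR18} cannot be proved literally, because
four of the printed rules lose satisfiable formulae. We therefore (i) repair
these rules, (ii) give a counterexample for each of the four, and (iii) prove
the theorem for the repaired systems, for both logics and for every order of
expansion. As in~\cite{GGMR18}, formulae are in negated normal form and have no
absolute timing constraints. Our soundness proof also covers the original
rules, and so does our completeness proof for a class of formulae that includes
\LTL\ (Corollary~\ref{cor:original}). All comparisons are with the 2018 text.
We make no claim about the rules of the journal version~\cite{GGMR21}.

The other ingredients are known. Temporal shifts come
from~\cite{AH94,DGMSS17}, and letting a model choose among expansions
from~\cite{Rey16}. Cutting between repeated labels is classical~\cite{SC85},
and tracking the requests of one fixed position recalls the breakpoint
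construction of~\cite{MH84}. The two repairs concerning the past adapt the
\Rule{Forecast} rule and the weak yesterday operator used in~\cite{GGMV21}.
Soundness is the usual truth-lemma argument, as in~\cite{GGMR18}. Everything we
use is proved below.

Section~\ref{sec:logic} recalls the logics. Section~\ref{sec:tableau} presents
the systems and the counterexamples, Section~\ref{sec:proofs} proves soundness
and completeness, and Section~\ref{sec:conclusions} concludes.

\section{Timed Propositional Temporal Logic}
\label{sec:logic}

A \emph{literal} is a proposition letter, a \emph{timing constraint}
$y\le z+c$ or $y\equiv_m z+c$, or the negation of one of these. Here $y,z$ are
variables, $c\in\mathbb Z$, and $m\ge1$. The formulae of \TPTLP\ are built from
literals $\ell$ by
\[
\phi ::= \ell\mid\phi\land\phi\mid\phi\lor\phi\mid y.\phi
\mid\X\phi\mid\phi\U\phi\mid\phi\R\phi
\mid\Y\phi\mid\Z\phi\mid\phi\Si\phi\mid\phi\T\phi .
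\]
Thus, throughout the paper, formulae are in negated normal form and contain no
absolute constraint $y\le c$. We write $\top=p\lor\neg p$ and
$\bot=p\land\neg p$, each serving as the negation of the other, and
$\F\psi=\top\U\psi$ and $\G\psi=\bot\R\psi$.

A \emph{timed state sequence} consists of sets of letters
$\sigma_0,\sigma_1,\dots$ and an unbounded sequence
$\tau_0\le\tau_1\le\cdots$ of natural numbers. The differences
$\tau_i-\tau_{i-1}$ are its \emph{delays}. Formulae are evaluated at a position
$i$, under an assignment of integers to variables. Literals and Boolean
connectives have their usual meaning, and:
\begin{itemize}[nosep]
\item $y.\psi$ is true if $\psi$ is true with $y\mapsto\tau_i$;
\item $\X\psi$ is true if $\psi$ is true at $i+1$;
\item $\alpha\U\beta$ is true if $\beta$ is true at some $j\ge i$ and $\alpha$
  is true throughout $[i,j)$;
\item $\alpha\R\beta$ is true if, for each $j\ge i$, $\beta$ is true at $j$ or
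  $\alpha$ is true somewhere in $[i,j)$.
\end{itemize}
These three are the \emph{future} operators. The \emph{past} operators $\Si$
and $\T$ mirror $\U$ and $\R$. Both $\Y\psi$ and $\Z\psi$ say that $\psi$ is
true at $i-1$; at $i=0$, the former is false and the latter is true. A
\emph{model} of a closed formula makes it true at position~$0$.

\TPTL\ is the fragment without past operators. To define \TPTLbP, let
$b\in\mathbb N$ and let $y,z$ be fresh. Let the \emph{guard} $g$ be $y\le z+b$
for a future operator and $z\le y+b$ for a past one, and put
$\langle\psi\rangle=y.(g\land\psi)$ and $[\psi]=y.(\neg g\lor\psi)$. The
\emph{bounded operators}, which look at most $b$ time units away, are
\begin{gather*}
\X_b\psi=z.\X\langle\psi\rangle,\qquad
\widetilde\X_b\psi=z.\X[\psi],\qquad
\Y_b\psi=z.\Y\langle\psi\rangle,\qquad
\widetilde\Y_b\psi=z.\Z[\psi],\\
\alpha\U_b\beta=z.([\alpha]\U\langle\beta\rangle),\qquad
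\alpha\R_b\beta=z.(\langle\alpha\rangle\R[\beta]),
\end{gather*}
with $\Si_b$ and $\T_b$ defined like $\U_b$ and $\R_b$. A \TPTLbP\ formula may
use bounded operators freely, and unbounded ones only on closed operands.

Fix a closed formula $\phi$. Let $K$ be the largest $|c|$ in its constraints,
guards included ($0$ if there are none). Let $M$ be the product of its moduli,
and let $D=K+M$.

\begin{proposition}[Bounded delays, cf.~\cite{AH94,DGMSS17}]
\label{prop:delays}
If $\phi$ is satisfiable, it has a model whose delays are at most $D$.
\end{proposition}
\begin{proof}
Replace each delay above $D$ by the integer in $(K,D]$ congruent to it modulo
$M$. Every difference of two timestamps keeps its sign and its residue modulo
$M$, and it either is unchanged or stays above $K$ in absolute value. So no
constraint changes its truth value.
\end{proof}

\section{The tableau systems for \TPTL\ and \TPTLbP}
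\label{sec:tableau}

We first give the repaired rules, which are the same for both logics. We then
supply a temporal shift for each logic, and finally compare the rules with the
original ones.

\subsection{The common skeleton}

Reserve a variable $x$, not occurring in $\phi$, for the current time. Formulae
in the tableau have no free variable other than $x$. Such a formula $\psi$
\emph{holds at} $i$ if it is true at $i$ with $x\mapsto\tau_i$; it corresponds
to $x.\psi$ in the notation of~\cite{GGMR18}.

Literals and formulae $\X\psi$, $\Y\psi$, $\Z\psi$ are \emph{elementary}. Every
other formula has one or two \emph{alternatives}, listed in
Table~\ref{tab:expansion}. It holds at a position exactly when all the members
of one of its alternatives do. Each of these members is elementary or shorter
than the formula.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Rule & Formula & First alternative & Second alternative\\
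\midrule
\Rule{Conjunction} & $\alpha\land\beta$ & $\{\alpha,\beta\}$ & \\
\Rule{Freeze} & $y.\alpha$ & $\{\alpha[y:=x]\}$ & \\
\Rule{Disjunction} & $\alpha\lor\beta$ & $\{\alpha\}$ & $\{\beta\}$\\
\Rule{Until} & $\alpha\U\beta$ & $\{\beta\}$ & $\{\alpha,\X(\alpha\U\beta)\}$\\
\Rule{Since} & $\alpha\Si\beta$ & $\{\beta\}$ & $\{\alpha,\Y(\alpha\Si\beta)\}$\\
\Rule{Release} & $\alpha\R\beta$ & $\{\alpha,\beta\}$ & $\{\beta,\X(\alpha\R\beta)\}$\\
\Rule{Triggered} & $\alpha\T\beta$ & $\{\alpha,\beta\}$ & $\{\beta,\Z(\alpha\T\beta)\}$\\
\bottomrule
\end{tabular}
\caption{Expansion rules.}
\label{tab:expansion}
\end{table}

\begin{definition}[Temporal shift and closure]
\label{def:shift}
A \emph{shift} assigns to each timing literal $\ell$ and integer $\delta$ a
formula $\ell^\delta$, which is a timing literal, $\top$, or $\bot$. Replacing
each $\ell$ by $\ell^\delta$ in $\psi$ gives $\psi^\delta$. The \emph{closure}
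$\C$ is the least set that contains $\phi$, includes the alternatives of its
members, and, for all $\delta\ge0$, contains $\psi$ and $\psi^\delta$ along
with $\X\psi$, and $\psi^{-\delta}$ along with $\Y\psi$ or $\Z\psi$. The shift
is \emph{proper} if:
\begin{enumerate}[label=(S\arabic*),nosep]
\item $\C$ is finite;
\item $(\psi^\delta)^\varepsilon=\psi^{\delta+\varepsilon}$ whenever $\psi$ is
  a subformula of a member of $\C$ and $\delta\varepsilon\ge0$;
\item if $\psi$ is an operand of a member of $\C$ headed by a future operator
  and $\delta\ge0$, or by a past operator and $\delta\le0$, then in every timed
  state sequence
  \begin{equation}\label{eq:shift}
  \psi^\delta\text{ holds at }i
  \iff \psi\text{ is true at $i$ with }x\mapsto\tau_i-\delta .
  \end{equation}
\end{enumerate}
For \TPTL, only non-negative shifts are defined and required.
\end{definition}

Fix a proper shift. Let $\Past$ be the set of all $\psi^{-\delta}$ such that
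$0\le\delta\le D$ and $\Y\psi$ or $\Z\psi$ is in $\C$. A tableau for $\phi$ is
a tree whose nodes carry a \emph{label}, which is a subset of $\C$, and a time.
The root has label $\{\phi\}$ and time $0$. Only the \Rule{Step} rule below
changes the time. Each state of a candidate model begins with a guess of what
the next state will ask of it.

\begin{description}
\item[\Rule{Forecast}] If the root, or a node created by \Rule{Step}, has label
  $A$, it gets a child labelled $A\cup H$ for each $H\subseteq\Past$.
\end{description}

These children are then expanded. An expansion picks any non-elementary formula
of a leaf and adds one child per alternative, in which the alternative replaces
the formula. When only elementary formulae remain, the leaf is \emph{poised}.

Number the poised nodes of a branch $0,1,2,\dots$. Let $\Gamma_i$ and $\tau_i$
be the label and the time of node $i$, and let $d_i=\tau_i-\tau_{i-1}$.
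\emph{State} $i$ is the part of the branch after poised node $i-1$ (from the
root, if $i=0$) up to and including poised node $i$. Let $\Delta_i$ be the
union of its labels, so that $\Gamma_i$ is the elementary part of $\Delta_i$.

A \emph{request of} $i$ is a formula $e=\X(\alpha\U\beta)\in\Gamma_i$. It is
\emph{fulfilled by} $j$ if $\beta^{\tau_l-\tau_i}\in\Delta_l$ for some $l$ with
$i<l\le j$, and \emph{pending at} $j$ otherwise. Its \emph{status} at $j>i$ is
``fulfilled'' in the first case, and the formula $e^{\tau_j-\tau_i}$ in the
second.

At a poised leaf with number $n$, the first applicable rule of this list is
used.

\begin{description}[itemsep=1pt]
\item[\Rule{Contradiction}] Reject if $\Gamma_n$ contains a letter and its
  negation.
\item[\Rule{Sync}] Reject if $\Gamma_n$ contains a false timing literal. (Such
  a literal compares $x$ with itself.)
\item[\Rule{Yesterday}] Reject if $n=0$ and $\Gamma_0$ contains some $\Y\psi$,
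  or if $n>0$ and $\Gamma_n$ contains some $\Y\psi$ or $\Z\psi$ with
  $\psi^{-d_n}\notin\Delta_{n-1}$.
\item[\Rule{Empty}] Accept if $\Gamma_n=\emptyset$.
\item[\Rule{Loop}] Accept if there is $k<n$ such that $\Gamma_k=\Gamma_n$,
  $\tau_k<\tau_n$, and all requests of $k$ are fulfilled by $n$.
\item[\Rule{Prune}] Reject if there are $u<v<n$ such that
  $\Gamma_u=\Gamma_v=\Gamma_n$ and each request of $u$ has the same status at
  $v$ as at $n$.
\item[\Rule{Step}] For each $0\le\delta\le D$, add a child with label
  $\{\psi^\delta\mid\X\psi\in\Gamma_n\}$ and time $\tau_n+\delta$.
\end{description}

We call the first three rules the \emph{local tests}. A tableau is
\emph{complete} when each of its branches has been accepted or rejected.

\begin{theorem}[Termination]
With a proper shift, the construction of a tableau terminates.
\end{theorem}
\begin{proof}
The tree is finitely branching and each state has finitely many expansions. By
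K\"onig's lemma, an infinite tree would have a branch with infinitely many
poised nodes, and some label $\Gamma_u$ would recur infinitely often on it. By
(S1), the requests of $u$ have finitely many possible statuses. So two later
occurrences of $\Gamma_u$ agree on all of them, and the branch ends no later
than the second of these.
\end{proof}

\subsection{The tableau system for \TPTL}

The shifts for both logics begin by substituting $x-\delta$ for $x$. For
$y\ne x$, this turns $x\le y+c$ into $x\le y+(c+\delta)$, and $y\le x+c$ into
$y\le x+(c-\delta)$. Congruences between $x$ and $y$ are treated alike, with
the constant reduced modulo $m$. Other constraints are unchanged. The
substitution clearly satisfies~\eqref{eq:shift}.

A \emph{truncation} then keeps the constants bounded. This is enough for (S1).
Indeed, up to a leading $\X$, $\Y$, or $\Z$, each member of $\C$ comes from a
subformula of $\phi$, $\top$, or $\bot$ by renaming free variables to $x$ and
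shifting timing literals.

For \TPTL, the truncation~\cite{AH94} replaces each resulting $x\le y+c$ with
$c\ge0$ by $\top$, and each resulting $y\le x+c$ with $c<0$ by $\bot$.

\begin{lemma}
This shift is proper for every closed \TPTL\ formula.
\end{lemma}
\begin{proof}
As $\delta\ge0$ grows, the constant of an inequality moves monotonically into
the range where it is truncated, and stays there. This gives (S1) and (S2).
When a future formula is evaluated at $i$, each bound variable gets a value at
least $\tau_i$. So the truncation preserves truth, which gives (S3).
\end{proof}

\subsection{The tableau system for \TPTLbP}

Let $\phi$ have $h$ bounded operators, and fix an integer $W>K(h+1)$. Here the
truncation~\cite{DGMSS17,GGMR18} replaces an inequality between $x$ and another
variable by $\top$ if its constant is at least $W$, and by $\bot$ if its
constant is below $-W$.

\begin{lemma}
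This shift is proper for every closed \TPTLbP\ formula.
\end{lemma}
\begin{proof}
The constants of inequalities in $\C$ lie in $[-W,W)$, and shifts of one sign
never bring a constant back into this interval. This gives (S1) and (S2).

Call a \TPTLbP\ formula \emph{tame} if it has no free variable other than $x$
and has at most $h$ bounded operators, with bounds at most $K$. Shifts preserve
tameness. In a tame formula, $x$ occurs under no unbounded operator. So, for
truth at $i$, a constraint between $x$ and $y$ matters only when $y$ is within
$hK$ of $\tau_i$, and then the truncation is exact. Hence~\eqref{eq:shift}
holds for all tame $\psi$ and all $\delta\in\mathbb Z$.

By induction on its definition, $\C$ contains only tame formulae, temporal
operators applied to tame operands, and formulae $\X(\alpha\U\beta)$,
$\X(\alpha\R\beta)$, $\Y(\alpha\Si\beta)$, $\Z(\alpha\T\beta)$ with
$\alpha,\beta$ tame. (When \Rule{Freeze} removes the binder of a bounded
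operator, its guards become ordinary constraints of the operands.) It remains
to check the operands of the last four forms. Let $\delta\ge0$ and $j\ge i$.
By the tame case and (S2),
\begin{align*}
\alpha^\delta\text{ is true at $j$ with }x\mapsto\tau_i
&\iff\alpha^{\delta+\tau_j-\tau_i}\text{ holds at }j\\
&\iff\alpha\text{ is true at $j$ with }x\mapsto\tau_i-\delta,
\end{align*}
and likewise for $\beta$. This gives~\eqref{eq:shift} for $\alpha\U\beta$ and
$\alpha\R\beta$. For $\Si$ and $\T$, take $\delta\le0$ and $j\le i$.
\end{proof}

\subsection{Comparison with the original rules}
\label{sec:comparison}

This subsection justifies the repairs; the proofs of
Theorems~\ref{thm:soundness} and~\ref{thm:completeness} do not depend on it. We
have adjusted the preliminaries of~\cite{GGMR18} in minor ways. Bounded past
operators are written with backward guards and with $\Z$, as their semantics
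requires. Fulfilment is read state by state. We ask for a finite closure rather
than for eventually constant shifts, since shifted congruences are periodic.
The rules of~\cite{GGMR18} differ from ours in four places.

\begin{enumerate}[label=(\alph*)]
\item \Rule{Triggered} has $\Y$ in place of $\Z$.
\item There is no \Rule{Forecast}. Instead, when \Rule{Yesterday} rejects at
  $n>0$, the last node of state $n-1$ gets a new child, which continues that
  state with the required formulae added.
\item An extra rule, \Rule{Loop}$_1$, rejects when the condition of \Rule{Loop}
  holds with $\tau_k=\tau_n$ in place of $\tau_k<\tau_n$.
\item \Rule{Prune} asks only that the requests of $u$ fulfilled by $n$ be
  already fulfilled by $v$. This is our condition when shifts do not affect the
  requests.
\end{enumerate}

\begin{proposition}
\label{prop:counter}
If any non-empty set of the features \textup{(a)--(d)} is restored, some
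satisfiable formula has no accepted branch. The formula is in \TPTLbP\ for
\textup{(a)} and \textup{(b)}, and in \TPTL\ for \textup{(c)} and \textup{(d)}.
\end{proposition}
\begin{proof}
Each example works whether or not the other three features are present.

(a) The formula $\neg p\land(p\T q)$ is true at $0$ when $\sigma_0=\{q\}$. But
every poised node of state $0$ contains both $p$ and $\neg p$, or a
$\Y$-formula.

(b) Take $q\U\Y^3p$, which is satisfiable with a witness at position $3$. Let
$L=\{q,\X(q\U\Y^3p)\}$. In a state $i\le2$, any poised label other than $L$
contains some $\Y^jp$ with $j>i$: this is true of the first alternative, and
the new children inherit it. By induction on $i$, \Rule{Yesterday} rejects all
such nodes. The only sequence left is $L,L,L$, which is pruned.

(c) Let $s_0,\dots,s_3$ be the four conjunctions that decide both $p$ and $q$,
and take
\[
s_0\land\G\bigvee_i\Bigl(s_i\land\X\bigvee_{|j-i|=1}s_j\Bigr)
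\land\G\,z.\X\,y.(s_0\lor y\le z)\land\G\F s_3 .
\]
A model walks on the path $s_0,s_1,s_2,s_3$, and time may pass only on entering
$s_0$. Walking from end to end forever satisfies the formula.

Among states passing the local tests, all $s_1$-states have the same poised
label, and so do all $s_2$-states. Before the first $s_3$, every state requests
$\X\F s_3$ and nothing is fulfilled. So \Rule{Loop} does not apply there, and a
third $s_1$ is pruned. Visiting $s_2$, then $s_0$, then $s_2$ again would take
three $s_1$-states. Hence all $s_2$-states before the first $s_3$ have the same
time. That $s_3$-state has a new label, and its successor is another
$s_2$-state at the same time. There \Rule{Loop}$_1$ applies and \Rule{Loop}
does not.

(d) Take the conjunction of $\neg p\land\X\neg p$ with
\[
\G\bigl(\neg p\lor(p\land\X\neg p)\bigr),\qquad
\G\,z.\X\,y.(y\le z+1\land z\le y-1),\qquad
\G\,z.\X\F\,y.(p\land z\equiv_2y).
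\]
It has a model with $\tau_i=i$ in which $p$ holds exactly when $i\equiv_3 2$.

On a branch passing the local tests, all delays are $1$. The label $\Gamma_0$
never recurs, as no other contains both $\neg p$ and $\X\neg p$. Every later
$\Gamma_i$ contains both requests $\X\F\,y.(p\land x\equiv_2y+c)$, for $c=0,1$,
and all later $\neg p$-states have the label $\Gamma_1$. So an accepted branch
contains $p$ at positions of both parities. Since $p$ never occurs twice in a
row, there are two adjacent $\neg p$-states $v,v+1$ between these positions,
with $v>1$. Nothing new is fulfilled at $v+1$. The original \Rule{Prune}
therefore rejects the branch there, by the triple $1<v<v+1$.
\end{proof}

\section{Soundness and Completeness}
\label{sec:proofs}

The proofs use only that the shift is proper, so they cover both logics at
once. We first name the information that a branch provides.

\begin{definition}[Runs and lassos]
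A \emph{run} is a finite or infinite sequence of pairs $(\Delta_i,\tau_i)$,
with $\Delta_i\subseteq\C$ and non-decreasing $\tau_i\in\mathbb N$, that meets
the conditions below. As before, $\Gamma_i$ is the elementary part of
$\Delta_i$ and $d_i=\tau_i-\tau_{i-1}$.
\begin{enumerate}[label=(R\arabic*),nosep]
\item $\phi\in\Delta_0$, and each $\Delta_i$ includes an alternative of each of
  its non-elementary members.
\item For each position $i>0$, if $\X\psi\in\Gamma_{i-1}$ then
  $\psi^{d_i}\in\Delta_i$.
\item Every position passes the local tests.
\end{enumerate}
A \emph{lasso} is a run with positions $0,\dots,n$, together with an
\emph{anchor} $k<n$ that satisfies the condition of \Rule{Loop}.
\end{definition}

A pending request is handed on from each position to the next.

\begin{lemma}
\label{lem:handover}
In a run, let a request $e$ of $i$ be pending at $j>i$. Then its status $f$ at
$j$ is a request of $j$, and $e$ is fulfilled by $l>j$ if and only if $f$ is.
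In particular, if all requests of $j$ are fulfilled by $l\ge j$, then so are
all requests of earlier positions.
\end{lemma}
\begin{proof}
Let $e=\X(\alpha\U\beta)$ and $d=d_{i+1}$. By (R2),
$\alpha^d\U\beta^d\in\Delta_{i+1}$. Since $\beta^d\notin\Delta_{i+1}$, (R1)
gives $e^d\in\Gamma_{i+1}$. Repeat this up to $j$. Both claims follow because
successive shifts add up, by (S2).
\end{proof}

\subsection{Soundness}

\begin{lemma}
\label{lem:truth}
If some infinite run has unbounded times and fulfils all its requests, then
$\phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the set of letters in $\Delta_i$. We show that each
$\psi\in\Delta_i$ holds at $i$ in $(\sigma,\tau)$. The induction is on the
number of temporal operators of $\psi$, which shifts preserve, and then on its
length. Literals hold by (R3). For $\land$, $\lor$, and freeze quantifiers, use
(R1). For $\X$, $\Y$, and $\Z$, use (R2) or (R3), and then (S3).

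Let $\psi=\alpha\circ\beta$ with $\circ\in\{\U,\R,\Si,\T\}$. Write
$\psi_j,\alpha_j,\beta_j$ for the shifts by $\tau_j-\tau_i$, with no shift when
$j=i$. Let $j$ move away from $i$ in the direction of $\circ$. By induction and
(S3), if $\alpha_j\in\Delta_j$ then $\alpha$ is true at $j$ with
$x\mapsto\tau_i$, and likewise for $\beta$. By (R1)--(R3) and (S2), $\Delta_j$
includes the second alternative of $\psi_j$ until a position is reached where
it includes the first. If such a position is reached, $\psi$ holds at $i$.
Suppose it is not. For $\R$ and $\T$, $\beta$ is then true at every $j$, so
again $\psi$ holds. For $\U$ we would have a request that is never fulfilled,
and for $\Si$ a $\Y$-formula in $\Gamma_0$, and both are excluded.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:soundness}
Let $\phi$ be a closed \TPTL\ or \TPTLbP\ formula, as in
Section~\ref{sec:logic}. If a tableau for $\phi$ has an accepted branch, then
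$\phi$ is satisfiable.
\end{theorem}
\begin{proof}
The states $0,\dots,n$ of the branch form a run. If \Rule{Empty} accepted it,
continue with empty sets and delays $1$. If \Rule{Loop} accepted it with anchor
$k$, replace $\Delta_n$ by $\Delta_n\cup\Delta_k$, which preserves $\Gamma_n$
and (R1). Then repeat positions $k+1,\dots,n$ forever, with their delays.
Conditions (R2) and (R3) hold at the seams because $\Gamma_n=\Gamma_k$ and now
$\Delta_n\supseteq\Delta_k$.

In both cases time is unbounded, and infinitely many positions have all their
requests fulfilled: the empty ones, or the copies of $n$. By
Lemma~\ref{lem:handover} every request is fulfilled, so Lemma~\ref{lem:truth}
applies.
\end{proof}

The same proof works for the original rules, with $\Y$ for $\Z$ in
Table~\ref{tab:expansion}, since their accepted branches also give runs that
end in \Rule{Empty} or \Rule{Loop}.

\subsection{Completeness}

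We fold a model into a finite graph whose walks can be followed in any tableau.
We then find in this graph a lasso that avoids \Rule{Prune}.

Let $\phi$ be satisfiable. By Proposition~\ref{prop:delays}, fix a model whose
delays $\delta_1,\delta_2,\dots$ are at most $D$. Let $H_i$ be the set of
members of $\Past$ that hold at $i$. For a non-elementary formula that holds at
$i$, its \emph{$i$-choice} is the earliest of its alternatives whose members
all hold at $i$. Define sets $\Theta_i$, with elementary parts $\Lambda_i$, by
closing
\[
\{\phi\}\cup H_0\quad(i=0),\qquad\qquad
\{\psi^{\delta_i}\mid\X\psi\in\Lambda_{i-1}\}\cup H_i\quad(i>0)
\]
under $i$-choices. By (S3) and induction, all members of $\Theta_i$ hold at
$i$. Reading the choices backwards shows that $\Lambda_i$ implies all of
$\Theta_i$, and in particular $H_i$. Hence
\begin{equation}\label{eq:past}
\Lambda_i=\Lambda_j\quad\text{implies}\quad H_i=H_j .
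\end{equation}

Consider the graph whose vertices are the finitely many sets $\Lambda_i$, and
which has, for each $i\ge1$, an edge from $\Lambda_{i-1}$ to $\Lambda_i$
carrying $(\Theta_i,\delta_i)$. A \emph{walk} always starts at $\Lambda_0$. We
read it as the sequence that begins with $(\Theta_0,0)$ and continues with the
sets on its edges, time advancing by their delays.

\begin{lemma}
\label{lem:walks}
Every walk is a run. Every complete tableau has a branch whose states follow
that run until either the walk ends or \Rule{Empty}, \Rule{Loop}, or
\Rule{Prune} is used. Moreover, some walk is a lasso.
\end{lemma}
\begin{proof}
Conditions (R1) and (R2) hold by construction. Since $\Lambda_i$ holds at $i$,
it passes \Rule{Contradiction} and \Rule{Sync}, and $\Lambda_0$ contains no
$\Y$-formula. When the walk takes edge $i$, the preceding set is some
$\Theta_j$ with $\Lambda_j=\Lambda_{i-1}$. The formulae that \Rule{Yesterday}
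asks of it belong to $\Past$ and hold at $i-1$, by (S3). By~\eqref{eq:past},
they lie in $H_{i-1}=H_j\subseteq\Theta_j$. This proves (R3).

To follow edge $i$ in a tableau, take the \Rule{Step} child for $\delta_i$,
then the \Rule{Forecast} child for $H_i$, and then the $i$-choice at each
expansion. Whatever the order of expansion, the labels of this state have union
$\Theta_i$. State $0$ is treated in the same way.

Finally, consider the walk along edges $1,2,3,\dots$, and choose $k$ such that
$\Lambda_k$ recurs infinitely often. A request $\X(\alpha\U\beta)$ of $k$ holds
at $k$. So, by (S3), $\beta^{\tau_j-\tau_k}$ holds at some $j>k$. Unless the
request is fulfilled earlier, Lemma~\ref{lem:handover} and (R2) put
$(\alpha\U\beta)^{\tau_j-\tau_k}$ in $\Theta_j$, and the $j$-choice fulfils it.
As time is unbounded, stopping at a late enough occurrence of $\Lambda_k$ gives
a lasso.
\end{proof}

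\begin{lemma}[Minimal lassos]
\label{lem:minimal}
Some walk is a lasso on which the condition of \Rule{Prune} holds nowhere.
\end{lemma}
\begin{proof}
For a lasso with anchor $k$ and last position $n$, let $t$ be the first
position with $\tau_t>\tau_k$, so that $k<t\le n$. Among the walks that are
lassos, choose one for which $(k,t,n)$ is lexicographically least. Write
$(i,j]$ for its segment of edges from position $i$ to position $j$.

Suppose that $u<v<w\le n$, that $\Gamma_u=\Gamma_v=\Gamma_w$, and that each
request of $u$ has the same status at $v$ as at $w$. In each of four cases we
build a smaller lasso. Segments are joined only at equal vertices, so the
result is always a walk.

\begin{enumerate}
\item \emph{$v\le k$. Delete $(u,v]$.} The segment $(k,n]$ is intact and starts
  earlier, so $k$ decreases.

\item \emph{$u<k<v$. Append $(k,v]$.} The walk now ends at
  $\Gamma_v=\Gamma_u$. We have $\tau_u<\tau_n$, and the requests of $u$ are
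  fulfilled by $n$, by Lemma~\ref{lem:handover}. So $u$ is an anchor, and
  $u<k$.

\item \emph{$k\le u$ and $v<t$. Delete $(u,v]$ and append the original
  $(k,n]$.} The appended segment fulfils all requests of the position where it
  starts. By Lemma~\ref{lem:handover}, the requests of $k$ are then fulfilled
  too. So $k$ is still an anchor, and $t$ decreases by $v-u$.

\item \emph{$k\le u$ and $t\le v$. Delete $(v,w]$.} We apply
  Lemma~\ref{lem:handover} to a request of $k$ that is pending at $v$. It is,
  or has been handed on to, a request of $u$, so it has the same status $f$ at
  $v$ and at $w$. Since it was fulfilled by $n$, the segment $(w,n]$ fulfils
  $f$, and this segment now starts at $v$. So $k$ is still an anchor, $t$ is
  unchanged, and $n$ decreases.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Completeness]
\label{thm:completeness}
Let $\phi$ be a closed \TPTL\ or \TPTLbP\ formula, as in
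Section~\ref{sec:logic}. If $\phi$ is satisfiable, then every complete tableau
for $\phi$ built with the repaired rules has an accepted branch.
\end{theorem}
\begin{proof}
Follow the lasso of Lemma~\ref{lem:minimal} in the tableau, as in
Lemma~\ref{lem:walks}. No rule rejects along it. So the branch is accepted,
at the latest by \Rule{Loop} at the end of the lasso.
\end{proof}

\begin{corollary}
\label{cor:original}
Let $\phi$ be a closed \TPTL\ formula whose $\U$-subformulae are closed and
which has a model with strictly increasing timestamps; for instance, let $\phi$
be a satisfiable \LTL\ formula. Then every complete tableau for $\phi$ built
with the original rules, with delay bound $D$, has an accepted branch.
\end{corollary}
\begin{proof}
Differences (a) and (b) concern only past operators, and (d) disappears because
shifts do not affect the requests. The proof of Proposition~\ref{prop:delays}
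keeps delays positive, and walks use only delays of the model. So
\Rule{Loop}$_1$ never applies along the lasso.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

After four repairs, the one-pass tableau systems of~\cite{GGMR18} for \TPTL\
and \TPTLbP\ are terminating, sound, and complete. The completeness of
\Rule{Prune} comes down to four ways of editing a finite walk. The third of
them explains why \Rule{Prune} need not test whether time has advanced, and it
is not needed when all delays are positive. \Rule{Prune} does, however, have to
take into account how pending requests have been shifted. The argument depends
on the logic only through Proposition~\ref{prop:delays} and conditions
(S1)--(S3), so it applies to any other fragment of \TPTLP\ that has a proper
shift.

\begin{thebibliography}{11}
\small

\bibitem{AH94}
R.~Alur and T.~A. Henzinger.
A really temporal logic.
\emph{Journal of the ACM} 41(1), 1994.

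\bibitem{DGMSS17}
D.~Della Monica, N.~Gigante, A.~Montanari, P.~Sala, and G.~Sciavicco.
Bounded timed propositional temporal logic with past captures timeline-based
planning with bounded constraints.
In \emph{IJCAI}, 2017.

\bibitem{GGGW23}
L.~Geatti, A.~Gianola, N.~Gigante, and S.~Winkler.
Decidable fragments of LTL$_f$ modulo theories (extended version).
arXiv:2307.16840, 2023.

\bibitem{GGMR18}
L.~Geatti, N.~Gigante, A.~Montanari, and M.~Reynolds.
One-pass and tree-shaped tableau systems for TPTL and TPTL$_{\mathrm b}$+Past.
In \emph{GandALF}, EPTCS 277, 2018. arXiv:1809.03101.

\bibitem{GGMR21}
L.~Geatti, N.~Gigante, A.~Montanari, and M.~Reynolds.
One-pass and tree-shaped tableau systems for TPTL and TPTL$_{\mathrm b}$+Past.
\emph{Information and Computation} 278, 104599, 2021.

\bibitem{GGMV21}
L.~Geatti, N.~Gigante, A.~Montanari, and G.~Venturato.
Past matters: supporting LTL+Past in the BLACK satisfiability checker.
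In \emph{TIME}, LIPIcs 206, 8:1--8:17, 2021.

\bibitem{GGL23}
N.~Gigante, L.~G\'omez \'Alvarez, and T.~S. Lyon.
Standpoint linear temporal logic.
arXiv:2304.14243, 2023.

\bibitem{GMR17}
N.~Gigante, A.~Montanari, and M.~Reynolds.
A one-pass tree-shaped tableau for LTL+Past.
In \emph{LPAR-21}, 2017.

\bibitem{MH84}
S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science} 32, 1984.

\bibitem{Rey16}
M.~Reynolds.
A new rule for LTL tableaux.
In \emph{GandALF}, EPTCS 226, 2016. arXiv:1609.04102.

\bibitem{SC85}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM} 32(3), 1985.

\end{thebibliography}
\end{document}
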